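# The Cost of Uniform Accuracy: Matching Uniform-PAC and Last-Iterate Bounds for Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC learner is told the accuracy at which it will be judged. A Uniform-PAC learner must limit its number of $\epsilon$-suboptimal decisions for every $\epsilon$ at once, and a uniform last-iterate learner must also stop making them by a deadline. For Markov decision processes, the optimal last-iterate rate was not known even up to logarithms. We determine it up to a universal constant. With $S$ states, $A$ actions, horizon $H$ and failure probability $\delta$, the policy played in every episode $t$ can be kept within
$$
O\Big(\sqrt{\big(H^3SA\log(SAH/\delta)+H^2\log\log t\big)/t}\Big)
$$
of optimal, apart from a term of order $1/t$. Both summands are necessary, including their logarithms. The iterated logarithm is therefore paid once, rather than once per state–action pair. For $K$-armed bandits, the optimal Uniform-PAC bound is $\Theta\big((K\log(1/\delta)+\log\log(1/\epsilon))/\epsilon^2\big)$, and the last-iterate criterion adds exactly $K\log K$ to the numerator. For linear bandits on a ball, the iterated logarithm must instead be multiplied by the dimension.

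## 1 Introduction

Interactive learners are usually judged at a single resolution. A PAC bound fixes an accuracy in advance and is silent about smaller errors. A regret bound sums all errors and lets large ones recur forever. Dann, Lattimore and Brunskill (2017) removed both defects with the Uniform-PAC criterion, which bounds the number of $\epsilon$-suboptimal decisions for all $\epsilon$ on one event. Liu, Li, Wang and Yang (2024) strengthened it to the uniform last-iterate criterion, which bounds the time of the last such decision.

These criteria combine two burdens: choosing among many actions, and being right at infinitely many scales. Existing analyses protect every action at every scale, so the two costs multiply. In a $K$-armed bandit this produces a term $K\log\log(1/\epsilon)/\epsilon^2$. To our knowledge, it was open whether the product is necessary. In tabular reinforcement learning, the known last-iterate bound is also polynomially larger than the PAC lower bound.

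Our main theorem resolves both questions for episodic Markov decision processes (MDPs). The learner eliminates policies in phases, but it trusts its estimates only after a direct comparison of two policies has shown that there is something to eliminate. Only this comparison must be reliable at every scale. We then prove that the full estimates are needed in polynomially many phases, although there are exponentially many policies.

Two other settings mark the limits of this law. For finitely many arms, a different algorithm removes the $\log K$ from the Uniform-PAC bound, and we show that no last-iterate learner can do the same. On a curved action set, every scale can hide a new error, and the two costs do multiply.

## 2 Setup and Related Work

An episodic MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. Playing action $a$ in state $s$ at stage $h$ yields a reward in $[0,1]$ and a next state. Their unknown joint law depends on the triple $x=(h,s,a)$. We write $r_x$ for the mean reward and $P_x$ for the transition law.

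A policy is a deterministic map $(h,s)\mapsto a$. In episode $t$ the learner picks a policy $\pi_t$, possibly at random, and observes its trajectory. A $K$-armed bandit is the case $S=H=1$, $A=K$.

Let $V_h^\pi$, $V_h^*$ and $Q_h^*$ be the usual value functions, and drop the subscript for the initial value. Let $q^\pi(x)$ be the probability that $\pi$ visits $x$, and put $g(x)=V_h^*(s)-Q_h^*(s,a)\ge0$. The gap of a policy is
$$
\Delta(\pi)=V^*-V^\pi=\sum_x q^\pi(x)g(x). \tag{1}
$$

**Definition 1 (Uniform bounds and their cost).** Let
$$
N_\epsilon=\#\{t:\Delta(\pi_t)>\epsilon\},\qquad L_\epsilon=\sup\{t:\Delta(\pi_t)>\epsilon\},
$$
with $\sup\emptyset=0$. A nonincreasing $F:(0,\infty)\to[0,\infty)$ is a *Uniform-PAC bound* if some learner satisfies
$$
\Pr\big(N_\epsilon\le F(\epsilon)\text{ for all }\epsilon>0\big)\ge1-\delta
$$
on every instance. We call this event *success*. A *last-iterate bound* is defined in the same way with $L_\epsilon$. Given a coarsest accuracy $\epsilon_0$, the costs $\mathcal C^{\rm pac}(\epsilon)$ and $\mathcal C^{\rm last}(\epsilon)$ are
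$$
\inf_F\ \sup_{\epsilon\le u\le\epsilon_0}u^2F(u),
$$
with the infimum over bounds of the respective kind.

Since $N_\epsilon\le L_\epsilon$, we have $\mathcal C^{\rm pac}\le\mathcal C^{\rm last}$. Write $\mathrm{LL}(y)=\log\log(e^ey)$. The constants $c$ and $C$, and those hidden in $O(\cdot)$ and $\asymp$, are universal.

### 2.1 What the comparison requires

Our learners know $\delta$ and the size of the problem. They receive no target accuracy and no limit on the number of episodes. The supremum in Definition 1 prevents a learner from appearing efficient by favoring one prescribed accuracy.

The gap is that of the arm or policy actually drawn. Averaging it over the learner's randomization would give a weaker criterion, which we do not study.

### 2.2 Related Work

For one fixed accuracy, the bandit sample complexity is $\Theta(K\log(1/\delta)/\epsilon^2)$ (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). For stage-dependent MDPs, Domingues et al. (2021) prove a lower bound of order $H^3SA\log(1/\delta)/\epsilon^2$. We use their embedding of a bandit in an MDP.

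Dann et al. (2017) give a Uniform-PAC bound with leading term $\widetilde O(H^4SA/\epsilon^2)$. Dann et al. (2019) reach the minimax leading term for stationary dynamics, up to factors logarithmic in $1/\epsilon$ and the other parameters. He et al. (2021) treat linear models, and Sukenik and Merlis (2026) study the expectation of $N_\epsilon$. Liu et al. (2024) obtain last-iterate bounds by elimination and show that optimistic algorithms can fail their criterion. Their tabular bound has suboptimal polynomial dependence on the problem size and contains powers of $\log t$.

The closest ideas come from best-arm identification. Farrell (1964) showed that testing the sign of a mean requires an iterated logarithm, and one of our lower bounds adapts that argument. Jamieson et al. (2014) avoid a union bound over arms by summing independent settling times, as we do. Chen and Li (2015) and Chen, Li and Qiao (2017) show that the iterated logarithm of the gap need not be paid for every arm. They also test whether an elimination is worthwhile before spending confidence on it. Their bounds count all pulls until a unique best arm is found, so they depend on the smallest gap and do not give Uniform-PAC bounds.

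Our evaluation routine combines known techniques. These are policy elimination with truncated transitions (Qiao et al., 2022), optimal design over policies (Zhang et al., 2022), and variance bounds centered at $V^*$ (Azar et al., 2017; see also Yin et al., 2021). The new steps are the polynomial bound on the number of phases that need accurate estimates, the bandit allocation rule, and the $K\log K$ and $d\log\log(1/\epsilon)$ lower bounds.

### 2.3 Two General Tools

The first tool evaluates a set of good policies without leaving that set. Its cost contains no logarithm of $1/\epsilon$.

**Lemma 1 (Evaluation from within).** Let $\Pi$ be a nonempty set of policies, $0<\epsilon\le H$, $0<\delta'<1$ and $\ell=\log(9S^2AH/\delta')$. There is a procedure that plays only policies in $\Pi$, uses a deterministic number
$$
O\big(H^3SA\ell/\epsilon^2+H^6S^2A\ell/\epsilon\big)
$$
of episodes, and returns estimates $\hat V^\pi$. If every policy in $\Pi$ has gap at most $\epsilon$, then with probability at least $1-\delta'$,
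$$
|\hat V^\pi-V^\pi|\le\epsilon/32\quad\text{for all }\pi\in\Pi.
$$

The second tool is the classical second-moment change of measure (see Brown and Low, 1996). We regard each arm as holding an i.i.d. stack of rewards, revealed in order.

**Lemma 2 (Transfer of an event).**

(a) Let $\mathbb P$ and $\mathbb P'$ be the laws under two Bernoulli bandits that differ only in arm $i$, whose means are $p,p'\in[1/4,3/4]$. Suppose $\mathcal E$ is determined by the first $m$ rewards of arm $i$, the other stacks and the learner's seed. Then
$$
\mathbb P(\mathcal E)\ge\mathbb P'(\mathcal E)^2e^{-6m(p-p')^2}.
$$

(b) Let action $a$ return $\langle\theta,a\rangle$ plus standard Gaussian noise. Suppose $\mathcal E$ is determined by the first $t$ rounds and implies $\sum_{s\le t}\langle a_s,\theta-\theta'\rangle^2\le I$. Then $\mathbb P_\theta(\mathcal E)\ge\mathbb P_{\theta'}(\mathcal E)^2e^{-I}$.

Both lemmas are proved in Appendix A.

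## 3 Three Settings and Matching Bounds

Table 1 lists the costs. The theorems state the parameter ranges.

| Problem | Criterion | Cost | Status |
|---|---|---|---|
| Episodic MDP | Last-iterate | $H^3SA\log(SAH/\delta)+H^2\mathrm{LL}(H/\epsilon)$ | Matching |
| Episodic MDP | Uniform-PAC | The same | Matching for $\delta\le1/(SAH)$ |
| $K$ arms | Last-iterate | $K\log(K/\delta)+\mathrm{LL}(1/\epsilon)$ | Matching |
| $K$ arms | Uniform-PAC | $K\log(1/\delta)+\mathrm{LL}(1/\epsilon)$ | Matching |
| Ball in $\mathbb R^d$ | Both | $d\log(1/\delta)+d\,\mathrm{LL}(1/\epsilon)$ | Matching up to an additive $d^2$ |

*Table 1: The cost of Definition 1, up to universal constants.*

### 3.1 Episodic MDPs: an additive last-iterate law

**Theorem 3 (Optimal last-iterate bound).** Let $\delta\le1/16$ and $\iota=\log(SAH/\delta)$.

(i) One learner guarantees, with probability at least $1-\delta$, that for all $\epsilon\in(0,H]$,
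$$
L_\epsilon\le C\left(\frac{H^3SA\iota+H^2\mathrm{LL}(H/\epsilon)}{\epsilon^2}+\frac{H^6S^2A\iota}{\epsilon}\right).
$$
On the same event, for all $t\ge1$,
$$
\Delta(\pi_t)\le C\left(\sqrt{\frac{H^3SA\iota+H^2\mathrm{LL}(t)}{t}}+\frac{H^6S^2A\iota}{t}\right).
$$

(ii) Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $\epsilon\le\epsilon_0=1/(SH^3)$. Then
$$
\mathcal C^{\rm last}(\epsilon)\asymp H^3SA\iota+H^2\mathrm{LL}(H/\epsilon),
$$
$$
\mathcal C^{\rm pac}(\epsilon)\ge c\big(H^3SA\log(1/\delta)+H^2\mathrm{LL}(H/\epsilon)\big).
$$

The learner calls Lemma 1 in every phase with the same confidence parameter, so some calls may fail. A fresh comparison of the apparently best and worst policies makes a failure harmless when all surviving policies are nearly tied.

The difficulty is to count the other phases. Deleting policies by value is not enough, because one bad action can be reached with many different probabilities and so create gaps at many scales. We therefore also delete individual actions. Between two action deletions, only $O(H\log(2S))$ phases need accurate estimates. Appendix B proves (i), and Appendix D proves (ii).

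### 3.2 Finitely many arms: counting mistakes is cheaper than ending them

**Theorem 4 (Optimal bandit bounds).** Let $K\ge2$, $\delta\le1/16$ and $\epsilon\le\epsilon_0=1/8$. Then
$$
\mathcal C^{\rm pac}(\epsilon)\asymp K\log(1/\delta)+\mathrm{LL}(1/\epsilon),\qquad
\mathcal C^{\rm last}(\epsilon)\asymp K\log(K/\delta)+\mathrm{LL}(1/\epsilon).
$$
Each upper bound is attained by one learner for all $\epsilon$.

The Uniform-PAC learner assigns one budget to each scale, shared by all arms. It suspends the apparently bad arms once they have jointly exhausted that budget. The required budget is a sum of $K$ independent settling times, so a union bound over scales enters only once. Appendix C gives the rule and its analysis.

The extra $\log K$ for deadlines comes from ties. An arm that looks optimal must be pulled again eventually, since it could be the best by a tiny margin. A last-iterate learner must therefore identify every bad arm before the deadline. A Uniform-PAC learner can afford to miss a few. Appendix D makes this precise.

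### 3.3 A curved action set: a multiplicative law

Let the actions be the unit ball of $\mathbb R^d$. Action $a$ returns $\langle\theta,a\rangle$ plus standard Gaussian noise, where $\|\theta\|\le2$, and its gap is $\|\theta\|-\langle\theta,a\rangle$.

**Theorem 5 (The ball).** Let $d\ge2$, $\delta\le1/16$, $\epsilon_0=1$ and $\log(1/\epsilon)\ge\log^2(200d)$. Put $\Lambda=\log(1/\delta)+\mathrm{LL}(1/\epsilon)$. Then
$$
c\,d\Lambda\le\mathcal C^{\rm pac}(\epsilon)\le\mathcal C^{\rm last}(\epsilon)\le C(d^2+d\Lambda).
$$

The lower bound builds one parameter by moving, at each scale, in a direction that the learner has explored little. Each move creates a separate opportunity for failure. Appendix E contains the proof.

## 4 Discussion and Conclusion

In finite bandits and tabular MDPs, uniformity over accuracies adds the cost of a single comparison between two policies. The reason is that only finitely many actions can ever be discarded. On the ball, something must be discarded at every scale, and the cost of uniformity grows with the dimension.

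Three limitations remain. The MDP learner enumerates policies and is not computationally efficient. Its lower-order term is not optimized, which restricts the matching statement to $\epsilon\le1/(SH^3)$. For the Uniform-PAC criterion in MDPs with $\delta>1/(SAH)$, we do not determine whether $\log(SAH/\delta)$ can be replaced by $\log(1/\delta)$.

## Appendix A: The two tools

### Proof of Lemma 1

We use the following design fact. Let $(z^\pi)_{\pi\in\Pi}$ be nonnegative vectors in $\mathbb R^k$, and ignore coordinates on which all of them vanish. For a distribution $w$ on $\Pi$, write $z^w=\sum_\pi w(\pi)z^\pi$. If $w$ maximizes $\sum_x\log z^w(x)$, then differentiating toward any $\pi$ gives
$$
\sum_x z^\pi(x)/z^w(x)\le k. \tag{2}
$$
We call such a $w$ a design for these vectors.

**Step 1: a crude model.** For $h=1,\dots,H-1$ we construct a substochastic kernel $\hat P$ at stage $h$. The kernels already built define occupancies $\hat q^\pi(x)$ for the $SA$ triples at stage $h$. Let $w_h$ be a design for these, and play $m_1$ independent policies drawn from it.

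Let $n(x)$ and $n(x,s')$ count visits and transitions at stage $h$. *Keep* the transition $(x,s')$ if $n(x,s')\ge n_0:=C_1H^2\ell$. Set $\hat P_x(s')=n(x,s')/n(x)$ for kept transitions and $\hat P_x(s')=0$ otherwise.

Given the past, each count is binomial. By Bernstein's inequality, a count with mean $\nu$ is within $\sqrt{2\nu\ell}+\ell$ of $\nu$, except with probability $2e^{-\ell}$. Assume all these inequalities hold. For large $C_1$, a count of at least $n_0$ is within a factor $e^{1/(2H)}$ of its mean, and a smaller count has mean at most $2n_0$. Thus $\hat P_x(s')$ is within a factor $e^{1/H}$ of $P_x(s')$ on kept transitions.

Let $\tilde q^\pi(x)$ be the true probability that $\pi$ reaches $x$ using only kept transitions. Then
$$
\hat q^\pi/e\le\tilde q^\pi\le e\,\hat q^\pi,\qquad \tilde q^\pi\le q^\pi .
$$
A transition at stage $h$ that is not kept has $m_1q^{w_h}(x)P_x(s')\le2n_0$. Hence, whenever $\tilde q^\pi(x)>0$,
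$$
\tilde q^\pi(x)P_x(s')\le\frac{2e^2n_0}{m_1}\cdot\frac{\hat q^\pi(x)}{\hat q^{w_h}(x)}.
$$
By (2), any $\pi\in\Pi$ uses such a transition with probability at most $\eta:=2e^2HS^2An_0/m_1$. Consequently $\sum_x(q^\pi-\tilde q^\pi)(x)\le H\eta$. Choose $m_1=O(H^5S^2A\ell/\epsilon)$ so that $H^2\eta\le\epsilon/256$.

**Step 2: a fine model.** Let $w$ be a design for the vectors $\hat q^\pi$ on all $SAH$ triples. Play $m_2$ independent policies drawn from $w$. For $\hat q^w(x)>0$, put $\alpha_x=8e\ell/(m_2\hat q^w(x))$. All other triples have $\tilde q^\pi(x)=0$. By (2),
$$
\sum_x\tilde q^\pi(x)\alpha_x\le\beta:=8e^2SAH\ell/m_2. \tag{3}
$$

If $\alpha_x\le1$, the expected number of visits to $x$ is at least $8\ell/\alpha_x$. By the Chernoff bound, $x$ is visited at least $\lceil4\ell/\alpha_x\rceil$ times, except with probability $e^{-\ell}$. Form empirical estimates $\bar r_x,\bar P_x$ from exactly that many initial samples. In all other cases, use reward zero and an arbitrary transition law. Let $\hat V_h^\pi$ be the value function of $\pi$ in this model.

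Let $v_x$ be the variance of $R+V^*_{h+1}(s')$, where $(R,s')$ is the outcome at $x$. Bernstein's inequality gives
$$
|\bar r_x-r_x+(\bar P_x-P_x)V^*_{h+1}|\le\sqrt{2v_x\alpha_x}+H\alpha_x,
$$
$$
|\bar P_x(s')-P_x(s')|\le\sqrt{2P_x(s')\alpha_x}+\alpha_x .
$$
Both hold trivially if $\alpha_x>1$. The total failure probability in Steps 1 and 2 is at most $9S^2AHe^{-\ell}=\delta'$.

**Step 3: the error.** Fix $\pi\in\Pi$ and define
$$
f_h=\hat V_h^\pi-V_h^*,\qquad
\xi_x=|\bar r_x-r_x+(\bar P_x-P_x)\hat V^\pi_{h+1}|,\qquad
Z=\sum_xq^\pi(x)\xi_x .
$$
Always $\xi_x\le H$. Step 2 and Cauchy–Schwarz give
$$
\xi_x\le\sqrt{2v_x\alpha_x}+\sqrt{2S\alpha_xP_xf_{h+1}^2}+2SH\alpha_x. \tag{4}
$$

Unrolling the Bellman equations shows that $\mathbb E^\pi|\hat V_h^\pi-V_h^\pi|(s_h)\le Z$ for every $h$. Also $\mathbb E^\pi(V_h^*-V_h^\pi)(s_h)\le\Delta(\pi)\le\epsilon$. Since $|f_h|\le H$,
$$
\sum_xq^\pi(x)P_xf_{h+1}^2\le H^2(Z+\epsilon). \tag{5}
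$$

Next, $(R+V^*_{h+1})^2\le(V_{h+1}^*)^2+2HR$ and $(Q_h^*)^2\ge(V_h^*)^2-2Hg$. The squared values telescope along the trajectory, so
$$
\sum_xq^\pi(x)v_x\le2H\big(V^\pi+\Delta(\pi)\big)\le2H^2. \tag{6}
$$

Split $q^\pi$ into $\tilde q^\pi$ and the remainder. By (3)–(6) and Cauchy–Schwarz,
$$
\begin{aligned}
Z&\le H^2\eta+2H\sqrt\beta+H\sqrt{2S\beta(Z+\epsilon)}+2SH\beta\\
&\le\frac{\epsilon}{256}+2H\sqrt\beta+66SH^2\beta+\frac{Z+\epsilon}{128}.
\end{aligned}
$$
Choose $m_2=O(H^3SA\ell/\epsilon^2+H^3S^2A\ell/\epsilon)$ so that $2H\sqrt\beta+66SH^2\beta\le\epsilon/256$. Then $|\hat V^\pi-V^\pi|\le Z\le2\epsilon/127<\epsilon/32$. The procedure uses $(H-1)m_1+m_2$ episodes. ∎

### Proof of Lemma 2

If $Y$ is the likelihood ratio of the primed law to the unprimed law, then $\mathbb P'(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E[Y^2\mathbf 1_{\mathcal E}]$.

In (a), $\mathbb EY^2=\big(1+(p-p')^2/(p(1-p))\big)^m$, and $p(1-p)\ge3/16$.

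In (b), let $c_s=\langle a_s,\theta'-\theta\rangle$ and let $\zeta_s$ be the noise. Then
$$
Y^2=\exp\Big(\sum_s(2c_s\zeta_s-2c_s^2)\Big)\exp\Big(\sum_sc_s^2\Big).
$$
The first factor has mean one, and the second is at most $e^I$ on $\mathcal E$. ∎

## Appendix B: Proof of Theorem 3(i)

### The learner

Put $\epsilon_j=H2^{-j}$ and
$$
M=SAH\big(5+H\lceil\log_2(32S)\rceil\big).
$$
The learner maintains a set of *allowed* triples, a set $\Pi$ of policies, and a flag. A policy is allowed if its action at every pair $(h,s)$ is allowed. Initially all triples are allowed, $\Pi$ contains every policy, and the flag is down.

Phase $j=0,1,\dots$ has three steps.

1. **Evaluate.** Apply Lemma 1 to $\Pi$ with accuracy $\epsilon_j$ and $\delta'=\delta/(2M)$. Let $\pi^+$ and $\pi^-$ maximize and minimize $\hat V^\pi$ over $\Pi$. Put $\hat\Delta(\pi)=\hat V^{\pi^+}-\hat V^\pi$.
2. **Compare.** Play each of $\pi^+$ and $\pi^-$ for $\lceil64H^2\epsilon_j^{-2}\log(4(j+2)^2/\delta)\rceil$ episodes. Raise the flag if the mean return of $\pi^+$ exceeds that of $\pi^-$ by at least $\epsilon_j/4$.
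3. **Prune, if the flag is up.**
   - Delete from $\Pi$ every policy with $\hat\Delta>3\epsilon_j/8$.
   - Then disallow every allowed triple $(h,s,a)$ that has a *witness*. A witness is a policy $\pi\in\Pi$ with $\hat\Delta(\pi)\le\epsilon_j/8$ such that no policy in $\Pi$ both agrees with $\pi$ before stage $h$ and plays $a$ at $(h,s)$.
   - If any triple was disallowed, remove the policies that use it and lower the flag.

A pruning step that would empty $\Pi$ is skipped. This never happens on the event considered below.

### The good event

Call phase $j$ *critical* if, at its start, the flag is up or some policy in $\Pi$ has gap at least $\epsilon_j/8$. For a fixed MDP, this is determined by the history before the phase.

By Hoeffding's inequality, with probability at least $1-\delta/2$ the comparison in every phase $j$ estimates $V^{\pi^+}-V^{\pi^-}$ within $\epsilon_j/8$. With probability at least $1-\delta/2$, the conclusion of Lemma 1 holds in each of the first $M$ critical phases in which its hypothesis holds. We work on the intersection of these events.

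### Invariants

We claim that the following hold at the start of every phase $j$, up to and including the $M$th critical phase.

- **(I1)** Every triple with $g(x)=0$ is allowed, and every policy in $\Pi$ is allowed.
- **(I2)** Every policy in $\Pi$ has gap at most $\epsilon_j$.
- **(I3)** Every allowed policy with gap at most $\epsilon_j/4$ belongs to $\Pi$.

They hold for $j=0$, and they imply that $\Pi$ contains an optimal policy.

In a noncritical phase, all gaps in $\Pi$ are below $\epsilon_j/8$. The comparison cannot raise the flag, so nothing changes and the invariants persist.

In a critical phase, Lemma 1 gives $|\hat\Delta-\Delta|\le\epsilon_j/16$ on $\Pi$. If some gap exceeds $\epsilon_j/2$, then $V^{\pi^+}-V^{\pi^-}>3\epsilon_j/8$ and the flag is raised. Hence a critical phase without pruning has all gaps at most $\epsilon_j/2$, and the invariants again persist.

If pruning occurs, its first part leaves only gaps at most $7\epsilon_j/16$ and removes no policy with gap at most $\epsilon_j/4$. It remains to check (I1). Suppose a triple $(h,s,a)$ with $g=0$ had a witness $\pi$. Let $\pi'$ follow $\pi$ before stage $h$ and use optimal actions from then on, with $a$ at $(h,s)$. This policy is allowed. By (1), $\Delta(\pi')\le\Delta(\pi)\le3\epsilon_j/16$, so $\pi'\in\Pi$. This contradicts the definition of a witness, and the claim follows.

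### Counting critical phases

An *epoch* is a maximal run of phases that start with the same allowed triples. There are at most $SH(A-1)+1\le SAH$ epochs. Each begins with the flag down. Once raised, the flag stays up until the epoch ends.

Before the first pruning phase of an epoch, $\Pi$ is constant. Let $\Delta_{\max}$ be its largest gap. A critical phase without pruning has $2\Delta_{\max}\le\epsilon_j\le8\Delta_{\max}$, so the epoch contains at most three of them.

To count pruning phases, let $G_h$ be the largest loss that an allowed policy can accumulate in the first $h$ stages:
$$
G_h=\max_{\pi\text{ allowed}}\ \sum_{x\text{ at stages}\le h}q^\pi(x)g(x),\qquad G_0=0.
$$
These numbers are fixed within the epoch. We show that a pruning phase $j$ that disallows nothing satisfies
$$
G_h\in(\epsilon_j/16,\ 2S\epsilon_j]\quad\text{for some }h\in\{1,\dots,H\}. \tag{7}
$$

The flag was raised in some phase $j_0\le j$ of this epoch. The policy $\pi^-$ of that phase is allowed, so $G_H\ge\epsilon_{j_0}/8>\epsilon_j/16$. If (7) fails, there is therefore an $h$ with $G_{h-1}\le\epsilon_j/16$ and $G_h>2S\epsilon_j$.

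Let $\sigma$ attain $G_h$. Its loss at stage $h$ exceeds $S\epsilon_j$, so some allowed triple $x=(h,s,a)$ has $q^\sigma(x)g(x)>\epsilon_j$. Let $\pi$ follow $\sigma$ before stage $h$ and act optimally afterward. Then $\Delta(\pi)\le G_{h-1}\le\epsilon_j/16$, so $\pi\in\Pi$ and $\hat\Delta(\pi)\le\epsilon_j/8$. Any policy that agrees with $\pi$ before stage $h$ and plays $a$ at $(h,s)$ has gap above $\epsilon_j$, and so is not in $\Pi$. Thus $\pi$ is a witness for $x$, a contradiction. This proves (7).

A fixed $G_h$ lies in the interval in (7) for at most $\lceil\log_2(32S)\rceil$ values of $j$. Including its final phase, an epoch therefore has at most $4+H\lceil\log_2(32S)\rceil$ critical phases. The total is less than $M$. Hence the $M$th critical phase never occurs, and the invariants hold forever.

### The bound

Since $\log(M/\delta)=O(\iota)$, phase $j$ lasts $O(T_j)$ episodes, where
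$$
T_j=\frac{H^3SA\iota+H^2\log(j+2)}{\epsilon_j^2}+\frac{H^6S^2A\iota}{\epsilon_j}.
$$
By (I2), $L_\epsilon=O\big(\sum_{j:\epsilon_j>\epsilon}T_j\big)$. The terms grow geometrically, which gives the first assertion.

If episode $t$ lies in phase $j$, then $\Delta(\pi_t)\le\epsilon_j$ and $4^{j-1}\le t\le CT_j$. Thus $\log(j+2)=O(\mathrm{LL}(t))$, and solving for $\epsilon_j$ gives the second assertion. ∎

## Appendix C: Upper bounds in Theorem 4

The last-iterate bound is Theorem 3(i) with $S=H=1$. We prove the Uniform-PAC bound.

### The learner

For $\gamma=2^{-j}$ with $j\ge0$, set
$$
b_\gamma=3\big(K\log(e/\delta)+\log(j+2)\big)/\gamma^2 .
$$
Then $b_\gamma\ge3K$, and $b_{8\gamma}\le b_\gamma/64$ whenever $8\gamma\le1$.

Let $n_i$ and $\hat\mu_i$ be the current number of pulls and empirical mean of arm $i$. Let $m_i$ count its *exploration* pulls. Let $\tau_\gamma$ be the largest $\tau$ such that the arms with $\hat\mu_i\ge\tau$ have more than $b_\gamma$ pulls in total, with $\tau_\gamma=-\infty$ if there is none. Put
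$$
D_\gamma=\{i:\hat\mu_i<\tau_\gamma-3\gamma\}.
$$
An arm is currently *suspended* if it belongs to some $D_\gamma$ with $\sum_{l\in D_\gamma}m_l>4b_\gamma$.

The learner first makes one exploration pull of each arm. It then alternates between two moves:

- a greedy pull of an arm with the largest $\hat\mu_i$;
- an exploration pull of an unsuspended arm with the smallest $m_i$.

The empirically best arm is never suspended, so the second move is always available.

### The good event

Fix an optimal arm $*$ with mean $\mu^*$. Let $\sigma_i(\gamma)$ be the largest $n$ for which the average of the first $n$ rewards of arm $i$ is more than $\gamma$ from its mean, or $1$ if there is no such $n$. Ville's inequality for the Hoeffding supermartingale gives
$$
\Pr(\sigma_i(\gamma)\ge y)\le2e^{-2y\gamma^2}\qquad(y>1).
$$
It follows that $\mathbb Ee^{\gamma^2\sigma_i(\gamma)}\le e+2/e<4$.

Let $k_\gamma$ be the number of arms with gap in $(\gamma,64\gamma]$. Consider the event that, for all $\gamma$,
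$$
\sum_i\sigma_i(\gamma)\le b_\gamma,\qquad\text{and}\qquad \sigma_*(\gamma)\le b_\gamma/k_\gamma\ \text{ if }k_\gamma\ge1. \tag{8}
$$
By independence, the first inequality fails with probability at most $4^Ke^{-\gamma^2b_\gamma}\le\delta(j+2)^{-3}$. The second fails with probability at most $2(\delta/e)^{6K/k_\gamma}\le2e^{-6}\delta k_\gamma/K$. Since $\sum_\gamma k_\gamma\le6K$, the event (8) has probability at least $1-\delta$. Assume that it holds.

### The mistake count

Fix $\gamma$ and write $b=b_\gamma$. Call arm $i$ *settled* once $n_i>\sigma_i(\gamma)$. From then on its estimate is within $\gamma$ of its mean. By (8), the unsettled arms hold at most $b$ pulls at any time. Also, at most $b$ pulls after initialization go to arms that are unsettled when pulled.

Any set of arms holding more than $b$ pulls contains a settled arm, so $\tau_\gamma\le\mu^*+\gamma$. Therefore:

**(F1)** No settled arm with gap at most $\gamma$ belongs to $D_\gamma$.

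Stop the process at the first moment, if any, at which $*$ is suspended. Up to and including that moment, $m_*\ge\max_im_i-1$. For the stopped process, we prove by induction from large $\gamma$ to small that
$$
N_{8\gamma}\le25b_\gamma. \tag{9}
$$

We have $N_{64\gamma}\le b$, trivially if $8\gamma>1$ and by the induction hypothesis otherwise. This yields:

**(F2)** If the arms with gap above $\gamma$ have more than $3b$ exploration pulls, then $*$ is settled.

Indeed, the $k_\gamma$ arms with gap in $(\gamma,64\gamma]$ then have more than $2b$ exploration pulls. Hence $n_*\ge m_*>2b/k_\gamma-1\ge\sigma_*(\gamma)$.

We next show that after at least $19b$ rounds, the arms with gap at most $2\gamma$ hold more than $2b$ pulls. By round $\lfloor10b\rfloor+1$ there have been more than $5b$ exploration pulls. Either the assertion already holds, or $*$ is settled by (F2). In the second case, every later greedy pull goes to an arm with $\hat\mu_i\ge\mu^*-\gamma$. Such an arm is unsettled or has gap at most $2\gamma$. More than $3b$ of these pulls occur by round $\lceil19b\rceil$, and at most $b$ go to unsettled arms. The assertion follows.

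From then on, settled arms with gap at most $2\gamma$ hold more than $b$ pulls, so $\tau_\gamma\ge\mu^*-3\gamma$. Every settled arm with gap above $8\gamma$ then belongs to $D_\gamma$ permanently. These arms receive no greedy pulls, and the suspension rule limits them to $4b+1$ further exploration pulls in total. Thus
$$
N_{8\gamma}\le\lceil19b\rceil+b+4b+1\le25b,
$$
which proves (9).

Finally, suppose that $*$ becomes suspended through $D_\gamma$. By (F1), all members of $D_\gamma$ with gap at most $\gamma$ are unsettled, including $*$. They hold at most $b$ pulls, so the other members have more than $3b$ exploration pulls. By (F2), $*$ is settled, a contradiction.

The process is therefore never stopped. Applying (9) with $\gamma\in(\epsilon/16,\epsilon/8]$ completes the proof. ∎

## Appendix D: Lower bounds in Theorems 3 and 4

**Proposition 6.** Consider Bernoulli bandits with $K\ge2$ and $\delta\le1/16$. Let all accuracies be at most $1/8$.

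(a) Every Uniform-PAC bound satisfies $\epsilon^2F(\epsilon)\ge cK\log(1/\delta)$.

(b) Among any $J$ accuracies that differ pairwise by a factor of at least $2$, every Uniform-PAC bound has one with $\epsilon^2F(\epsilon)\ge c\log(eJ)$.

(c) Every last-iterate bound satisfies $\epsilon^2F(\epsilon)\ge cK\log(K/\delta)$.

*Proof.* Let $U_i$ be the lifetime number of pulls of arm $i$. The events $\{U_i\le m\}$ and $\{m'<U_i\le m\}$ depend on only the first $m$ rewards of that arm, so Lemma 2(a) applies to them. If $i$ is the unique optimal arm, then $U_i<\infty$ implies failure, because $F$ is finite.

**(a)** Give arm $1$ mean $1/2$ and the others mean $1/2-2\epsilon$. On success, at least half of the other arms have $U_i\le2F(\epsilon)/(K-1)$. Some fixed $i$ has this property with probability at least $15/32$. Raise its mean to $1/2+2\epsilon$. Lemma 2 gives
$$
\delta\ge\tfrac15\exp\big(-192\epsilon^2F(\epsilon)/(K-1)\big),
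$$
which proves (a).

**(b)** Let $B$ be the largest value of $\epsilon^2F(\epsilon)$ over the given accuracies. Fix one of them and put $m=\lfloor1/(200\epsilon^2)\rfloor$. Let $\mathbb P_-$, $\mathbb P_0$ and $\mathbb P_+$ give arm $1$ the means $1/2-2\epsilon$, $1/2$ and $1/2+2\epsilon$. All other means are $1/2$.

Since $\mathbb P_+(U_1\le m)\le\delta$, Lemma 2 gives $\mathbb P_-(U_1\le m)\le\sqrt{\delta e^{0.48}}<1/3$. Hence the event
$$
\mathcal E_\epsilon=\{m<U_1\le F(\epsilon)\}
$$
has $\mathbb P_-$-probability above $1/2$. A second application gives $\mathbb P_0(\mathcal E_\epsilon)\ge e^{-24B}/4$.

On $\mathcal E_\epsilon$ we have $1/200<\epsilon^2U_1\le B$. Thus $B>1/200$, and at most $1+\log_4(200B)$ of these events occur together. The law $\mathbb P_0$ does not depend on $\epsilon$, so
$$
J\le4e^{24B}\big(1+\log_4(200B)\big).
$$
This proves (b).

**(c)** Put $t_0=\lfloor F(\epsilon)\rfloor$ and $m=\lfloor8t_0/(K-1)\rfloor$. For $W\subseteq\{2,\dots,K\}$, let $\mathbb P_W$ give mean $1/2-2\epsilon$ to the arms in $W$ and mean $1/2$ to the rest. Below, $i$ ranges over $\{2,\dots,K\}$.

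Fix $i\notin W$. The event that $i$ is never pulled after $t_0$ depends on only its first $t_0$ rewards. Raising its mean by any positive amount makes this event imply failure. Letting that amount tend to zero shows that the event has $\mathbb P_W$-probability at most $\delta$.

Let $\mathcal E_{i,W}$ be the event that $i$ is pulled at most $m$ times by round $t_0$, is pulled again later, and is the first arm of $W\cup\{i\}$ to be pulled after $t_0$. On success, no arm of $W$ is pulled after $t_0$. Therefore
$$
\mathbb P_W(\mathcal E_{i,W})\ge1-2\delta-\mathbb P_W(i\text{ has more than }m\text{ pulls by }t_0).
$$
At most $(K-1)/8$ arms have more than $m$ pulls by $t_0$. For uniformly random $W$, it follows that
$$
\mathbb E_W\sum_{i\notin W}\mathbb P_W(\mathcal E_{i,W})\ge\tfrac5{16}(K-1).
$$
By Cauchy–Schwarz, the same expression with squared probabilities is at least $(K-1)/6$.

For fixed $W'$, the events $\mathcal E_{i,W'\setminus\{i\}}$ with $i\in W'$ are disjoint, and each implies failure under $\mathbb P_{W'}$. Averaging over $W'$, reindexing and applying Lemma 2 gives
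$$
\delta\ge\mathbb E_W\sum_{i\notin W}\mathbb P_{W\cup\{i\}}(\mathcal E_{i,W})\ge\frac{K-1}{6}\exp\Big(-\frac{192\epsilon^2F(\epsilon)}{K-1}\Big).
$$
This proves (c). ∎

The range $[\epsilon,\epsilon_0]$ contains $1+\lfloor\log_2(\epsilon_0/\epsilon)\rfloor$ accuracies as in (b). A maximum of two lower bounds is at least half their sum, so Theorem 4 follows.

**Proof of Theorem 3(ii).** We follow the construction of Domingues et al. (2021). Put $\bar H=\lfloor H/3\rfloor$ and $D=\lfloor\log_2(S-2)\rfloor-1$. Use an initial waiting state, a binary tree of depth $D$, and two absorbing states called good and bad. This takes $2^{D+1}+2\le S$ states.

In the waiting state, action $1$ stays and the other actions enter the root. At stage $\bar H$, all actions enter the root. Inside the tree, action $1$ goes left and the others go right. At a leaf, the triple $x=(h,s,a)$ leads to the good state with probability $\mu_x$ and to the bad state otherwise.

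Absorption occurs by stage $\bar H+D+2\le H-\bar H+1$. The only rewards are one unit in the good state at each of the last $\bar H$ stages.

Every policy selects one of $K=\bar H2^DA\ge SAH/32$ leaf triples and has value $\bar H\mu_x$. Its trajectory can be simulated from one Bernoulli$(\mu_x)$ reward. An MDP bound $F$ therefore yields a bandit bound $u\mapsto F(\bar Hu)$ of the same kind.

Since $\epsilon_0\le\bar H/8$, Proposition 6 gives both lower bounds with $\mathrm{LL}(\epsilon_0/\epsilon)$ in place of $\mathrm{LL}(H/\epsilon)$. The difference is at most $\mathrm{LL}(SH^4)$, and its contribution is absorbed by the first term. The upper bound follows from part (i), because $H^6S^2A\iota/u\le H^3SA\iota/u^2$ for $u\le\epsilon_0$. ∎

## Appendix E: Proof of Theorem 5

**Upper bound.** We use standard phased elimination (Lattimore and Szepesvári, 2020). Put $\epsilon_j=4\cdot2^{-j}$. Suppose the active set is compact, contains an optimal action, and has gaps at most $\epsilon_j$.

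By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $w$ on at most $d(d+1)/2$ active actions whose second-moment matrix $\Sigma$ satisfies $a^\top\Sigma^{-1}a\le d$ for every active $a$. The inverse is taken on the span of the active set. Play each support point $\lceil nw(a)\rceil$ times.

The least-squares error at every active action is at most $\sqrt{d/n}\,\|\zeta\|$, where $\zeta$ is a standard Gaussian vector of dimension at most $d$. With
$$
n=Cd\big(d+\log((j+2)/\delta)\big)/\epsilon_j^2,
$$
this is at most $\epsilon_j/8$, except with probability $\delta/(j+2)^2$. Keep the actions estimated to be within $\epsilon_j/4$ of the best. This restores the hypothesis for phase $j+1$, and summing the phase lengths gives the bound.

**Lower bound.** Let $F$ be a Uniform-PAC bound with $F(u)\le B/u^2$ on $[\epsilon,1]$. We have $B\ge1$, because the first action has gap at least $2$ under one of any two opposite parameters of norm $2$. Set
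$$
J=\Big\lfloor\frac{\log(1/\epsilon)}{\log(200d)}\Big\rfloor,\qquad
\gamma_j=(200d)^{-j},\qquad
r_j=8\sqrt{\gamma_j},\qquad
t_j=\lceil3B/\gamma_j^2\rceil .
$$
Starting from a unit vector $\theta_0$, we define $\theta_j=\theta_{j-1}+r_je_j$ for unit vectors $e_j\perp\theta_{j-1}$ chosen below. Every $\theta_j$ has norm in $[1,2]$. With $u_j=\theta_j/\|\theta_j\|$, the gap of action $a$ under $\theta_j$ is at least $\|a-u_j\|^2/2$. For $l\ge j$,
$$
2\sqrt{2\gamma_j}<\tfrac12\Big(r_j-\sum_{i>j}r_i\Big)\le\|u_l-u_{j-1}\|\le2r_j. \tag{10}
$$
The lower estimate follows by projecting onto $e_j$. The upper estimate holds because normalization is $1$-Lipschitz outside the unit ball.

Let $\mathcal A_j$ be the event that more than $B/\gamma_j^2$ of the first $t_j$ actions lie within $\sqrt{2\gamma_j}$ of $u_{j-1}$. Success under $\theta_{j-1}$ implies $\mathcal A_j$. By (10), $\mathcal A_j$ implies failure under every $\theta_l$ with $l\ge j$. Hence success under $\theta_{j-1}$ implies $\mathcal A_j\setminus\bigcup_{i<j}\mathcal A_i$. It also implies
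$$
\sum_{s\le t_j}\|a_s-u_{j-1}\|^2\le2\Big(\gamma_jt_j+\int_{\gamma_j}^4N_u\,du\Big)\le\frac{14B}{\gamma_j}. \tag{11}
$$

Fix an orthonormal basis of $\theta_{j-1}^\perp$. When (11) holds, at least half of its vectors $e$ satisfy
$$
\sum_{s\le t_j}\langle a_s,e\rangle^2\le\frac{28B}{(d-1)\gamma_j}. \tag{12}
$$
Let $\mathcal E_j$ be the intersection of $\mathcal A_j\setminus\bigcup_{i<j}\mathcal A_i$ with (11) and with (12) for $e=e_j$. We can choose $e_j$ from the basis so that $\mathbb P_{\theta_{j-1}}(\mathcal E_j)\ge15/32$.

For $l>j$, orthogonality of $e_l$ to $u_{l-1}$ and (10) give $|\langle a_s,e_l\rangle|\le\|a_s-u_{j-1}\|+2r_j$. Also $\sum_{l>j}r_l\le r_j/\sqrt d$. Therefore, on $\mathcal E_j$,
$$
\sum_{s\le t_j}\langle a_s,\theta_J-\theta_{j-1}\rangle^2
\le2r_j^2\sum_{s\le t_j}\langle a_s,e_j\rangle^2+\frac{4r_j^2}{d}\Big(\frac{14B}{\gamma_j}+4r_j^2t_j\Big)\le\frac{CB}{d}.
$$
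Lemma 2(b) gives $\mathbb P_{\theta_J}(\mathcal E_j)\ge e^{-CB/d}/5$. The events $\mathcal E_j$ are disjoint and all imply failure under $\theta_J$, so $\delta\ge Je^{-CB/d}/5$. Since $J\ge\lfloor\sqrt{\log(1/\epsilon)}\rfloor$ and $\delta\le1/16$, we obtain $B\ge c\,d\Lambda$. ∎
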